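# Below One, the Babel Function Allows No More Atoms Than Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse representation and dictionary learning often assume that the Babel function of the dictionary satisfies $\mu_k\le\delta<1$. This is a much weaker requirement than coherence at most $\delta/k$. Does it allow a larger dictionary in a given dimension? We show that it does not allow a single additional atom. An explicit map turns every $n\times p$ dictionary with $\mu_k\le\delta<1$ into an $n\times p$ dictionary of coherence at most $\delta/k$, and increases the $l_1$ norms of representations by a factor of at most $\sqrt6$. Thus the least possible Babel function is exactly $k$ times the least possible coherence whenever either quantity is below one. Such an identity was previously known only where an equiangular tight frame exists. The threshold one is sharp. We determine the gain in the number of atoms exactly at $\delta=1$, and show that for every $\delta$ it is at most a factor $2\delta+1$. This gives the least Babel function, in terms of the least coherence, within a factor of three for all $n,p,k$.

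## 1 Introduction

A dictionary is a matrix $D\in\mathbb R^{n\times p}$ whose columns $d_1,\dots,d_p$, called atoms, have unit length. It represents a signal $x$ with error
$$h_{A,D}(x)=\min_{a\in A}\|Da-x\|,$$
where the coefficients are restricted to $H_k=\{a:\|a\|_0\le k\}$ or to $R_\lambda=\{a:\|a\|_1\le\lambda\}$. Many results about these errors require the atoms to be nearly orthogonal. The simplest measure of this is the coherence $\mu_1(D)=\max_{i\ne j}|\langle d_i,d_j\rangle|$. A finer one is the Babel function
$$\mu_k(D)=\max_i\ \max_{|\Lambda|=k,\ i\notin\Lambda}\ \sum_{j\in\Lambda}|\langle d_i,d_j\rangle|\ \le\ k\mu_1(D).$$

Vainsencher, Mannor and Bruckstein (2011) prove generalization bounds for learning a $k$ sparse representation over the class $\mu_{k-1}(D)\le\delta<1$. They explain the choice of the Babel function with an example. If the atoms are orthogonal except for disjoint pairs with inner product $1/2$, then $\mu_k=1/2$ for every $k$, while $k\mu_1=k/2$. They also ask what values of the Babel function to expect for given $n,p,k$, and give a bound for random dictionaries.

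The atoms in that example are linearly independent, so an orthonormal system of the same size exists. This suggests a question. Is there any size $n\times p$ at which the Babel condition can be met and the corresponding coherence condition cannot?

To state the question quantitatively, let $P_k(n,\delta)$ be the largest number of atoms in $\mathbb R^n$ with $\mu_k\le\delta$. Each atom of such a dictionary has fewer than $k$ correlations exceeding $\delta/k$, so greedy deletion gives
$$P_1(n,\delta/k)\le P_k(n,\delta)\le k\,P_1(n,\delta/k).$$
We prove that the left inequality is an equality for all $n$, all $k$ and all $\delta<1$.

### 1.1 Background and related work

The Babel function goes back to Donoho and Elad (2003) and Tropp (2004). Two conditions on it are standard.

- If $\mu_{k-1}<1$, every $k$ atoms are linearly independent, with a diagonally dominant Gram matrix.
- If $\mu_{k-1}+\mu_k<1$, basis pursuit and orthogonal matching pursuit recover every $k$ sparse representation.

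Write $\mu_k^*(n,p)$ for the minimum of $\mu_k$ over $n\times p$ dictionaries. Finding $\mu_1^*$ is the problem of packing lines, and we call its solutions Grassmannian (Strohmer and Heath, 2003). For $p>n$, the bound of Welch (1974) is
$$\mu_1^*(n,p)\ge W(n,p)=\sqrt{\frac{p-n}{n(p-1)}},$$
and the dictionaries attaining it are the equiangular tight frames. Other exact values appear in Conway, Hardin and Sloane (1996) and Bukh and Cox (2020). In general $\mu_1^*$ is unknown.

The closest earlier result is due to Schnass and Vandergheynst (2008); see also Foucart and Rauhut (2013, Chapter 5). They show that $\mu_k\ge kW(n,p)$ when $k^2<p-1$, with equality only for equiangular tight frames. This determines $\mu_k^*$ in that range when such a frame exists. We know of no earlier exact relation between $\mu_k^*$ and $\mu_1^*$ for general $n$ and $p$. Li and Lin (2018) treat minimization of the Babel function as a separate design problem and solve it numerically.

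Our construction combines two familiar operations. One is shrinking the entries of a Gram matrix, as in the heuristic of Elad (2007). The other is multiplying by an inverse square root, as in Löwdin's (1950) orthogonalization. Nonsymmetric low rank matrices that are entrywise close to the identity occur in Schnass and Vandergheynst (2008), Juditsky and Nemirovski (2011) and Bukh and Cox (2020). Obtaining such a matrix from the Babel condition takes only diagonal dominance. The new step, Lemma 1, obtains a positive semidefinite one with no loss in the rank or in the size of the entries.

## 2 Results

It is convenient to allow real orders $k$. Throughout, $G=D^\top D$ has entries $g_{ij}$, and $u_+=\max\{u,0\}$.

**Definition 1.** For real $k>0$, let
$$\|y\|_{[k]}=\max\Big\{\sum_j c_j|y_j| : 0\le c_j\le1,\ \sum_jc_j\le k\Big\},\qquad \mu_k(D)=\max_i\big\|(g_{ij})_{j\ne i}\big\|_{[k]}.$$
Let $\mathcal B_{k,\delta}$ be the set of $n\times p$ dictionaries with $\mu_k\le\delta$.

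For integers $k<p$ this is the usual Babel function. The set $\mathcal B_{1,\delta/k}\subset\mathcal B_{k,\delta}$ consists of the dictionaries of coherence at most $\delta/k$.

**From the Babel function to coherence.** Our main contribution is the following map. It thresholds each row of the Gram matrix at its own level.

**Definition 2.** Let $k\ge1$. Let $\theta_i$ be the $\lceil k\rceil$-th largest of the numbers $|g_{ij}|$, $j\neq i$, or zero if there are fewer than $\lceil k\rceil$ of them. Define $B\in\mathbb R^{p\times p}$ by
$$B_{ii}=\theta_i,\qquad B_{ij}=\operatorname{sign}(g_{ij})\,(|g_{ij}|-\theta_i)_+\quad(j\ne i).$$
When $\mu_k(D)<1$, let $D^\flat$ be the dictionary whose $i$-th atom $d_i^\flat$ is the normalization of
$$\sum_j\big[(I+B)^{-1/2}\big]_{ij}\,d_j .$$

The matrix $B$ is usually not symmetric. Powers of $I+B$ are defined by the binomial series, which we will see converges.

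**Theorem 1.** *Let $k\ge1$ and $\mu_k(D)\le\delta<1$. Then $D^\flat$ is well defined, and the following hold.*

*(a) $\mu_1(D^\flat)\le\delta/k$.*

*(b) $D=D^\flat N$ for an invertible matrix $N$ whose columns have $l_1$ norm at most $\sqrt6$.*

*(c) If $|\langle d_i^\flat,d_j^\flat\rangle|=\delta/k$ for some $j\ne i$, then $|\langle d_i,d_l\rangle|\le\delta/k$ for all $l\ne i$.*

*(d) $D$ is joined to $D^\flat$ by a path inside $\mathcal B_{k,\delta}$. Moreover, the inclusion $\mathcal B_{1,\delta/k}\subset\mathcal B_{k,\delta}$ is a homotopy equivalence.*

The proof is in Section 3. By part (b), the new dictionary also inherits the ability of the old one to represent signals.

**Corollary 1.** *Under the same assumptions, $h_{R_{\sqrt6\lambda},D^\flat}\le h_{R_\lambda,D}$ for every $\lambda>0$. If $k$ and $K$ are positive integers and $\|x\|=1$, then*
$$h^2_{H_K,D^\flat}(x)\le h^2_{H_{k+1},D}(x)+\frac{6(k+1)}{(1-\delta)K}.$$

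**Optimal dictionaries.** Theorem 1 answers our question, and often identifies the minimizers as well.

**Theorem 2.** *For all $n,p$, all $k\ge1$ and all $0\le\delta<1$,*
$$P_k(n,\delta)=P_1(n,\delta/k),\qquad \min\{1,\mu_k^*(n,p)\}=\min\{1,k\mu_1^*(n,p)\}.$$
*If $p\le2n$, then $\mu_k^*(n,p)=\min\{1,k\mu_1^*(n,p)\}$.*

*Suppose that $k\mu_1^*(n,p)<1$, and that in every Grassmannian $n\times p$ dictionary each atom belongs to a pair attaining the coherence. Then the minimizers of $\mu_k$ are exactly the Grassmannian dictionaries.*

Every lower bound for line packings therefore becomes a lower bound for the Babel function, up to the value one, and every optimal packing gives exact values. Here are two examples in which no equiangular tight frame exists.

- Bukh and Cox (2020) prove $\mu_1^*(n,n+2)=3/(2n+1)$ for $n\equiv1\pmod 3$. For such $n\ge4$ and every $k\ge1$ we obtain $\mu_k^*(n,n+2)=\min\{1,3k/(2n+1)\}$.
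- Let $n\ge4$ be a power of four and $n(n+1)/2<p\le n(n+2)/2$. Then $\mu_1^*=1/\sqrt n$, by the orthoplex bound (Conway, Hardin and Sloane, 1996) and the Kerdock line sets (Calderbank et al., 1997). Hence $\mu_k^*=k/\sqrt n$ for $1\le k\le\sqrt n$.

We can also say exactly when the two standard conditions can be met. The first is the condition under which the $k$ sparse generalization bounds of Vainsencher, Mannor and Bruckstein apply.

**Corollary 2.** *Let $k\ge2$ be an integer. Some $n\times p$ dictionary has $\mu_{k-1}<1$ if and only if $(k-1)\mu_1^*(n,p)<1$. Some $n\times p$ dictionary has $\mu_{k-1}+\mu_k<1$ if and only if $(2k-1)\mu_1^*(n,p)<1$.*

Theorem 2 and Corollary 2 are proved in Section 4.

**At and above the threshold.** An orthonormal basis taken twice has $\mu_k=1$ for every $k\ge1$. At $\delta=1$, such repetition accounts for the whole gain over coherence.

**Theorem 3.** *For $k>1$, with the convention $P_1(0,\cdot)=0$,*
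$$P_k(n,1)=\max_{0\le l\le n}\big\{P_1(l,1/k)+2(n-l)\big\}.$$

For larger $\delta$, repeating the atoms of a Grassmannian dictionary is optimal up to a constant factor.

**Theorem 4.** *For all $n,p$, all $k\ge1$ and all $\delta\ge0$,*
$$P_k(n,\delta)\le(\lfloor2\delta\rfloor+1)\,P_1(n,\delta/k).$$
*When $k>\delta n$, the ratio $P_k(n,\delta)/P_1(n,\delta/k)$ is at least $\lfloor\delta\rfloor+1$. Furthermore,*
$$\tfrac13U\le\mu_k^*(n,p)\le U,\qquad\text{where}\quad U=\min_{r=1,2,\dots}\big\{r-1+k\mu_1^*(n,\lceil p/r\rceil)\big\}.$$

Finally, we remove the restriction $k^2<p-1$ from the bound of Schnass and Vandergheynst. In their range, the minimum below is its first term.

**Proposition 1.** *For $p>n$ and every $k\ge1$,*
$$\mu_k^*(n,p)\ge\min\big\{kW(n,p),\ \max\{1,\,p/n-1\}\big\}.$$
*Equality holds if an $n\times p$ equiangular tight frame exists and either $p\le2n$ or $n$ divides $p$.*

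For example, $\mu_k^*(23,276)=\min\{k/5,11\}$ for every $k\ge1$. The last three results are proved in Section 5.

## 3 Coherence of $D^\flat$

This section proves a matrix inequality and deduces Theorem 1 and Corollary 1 from it.

We write $\|Y\|_{\max}$ for the largest absolute entry of a matrix, $\|Y\|_{\infty,\infty}$ for its largest absolute row sum, and $\operatorname{Sym}Y=(Y+Y^\top)/2$. The *margin* of row $i$ of a matrix $A$ is $A_{ii}-\sum_{j\ne i}|A_{ij}|$. We use the following standard description of $\|\cdot\|_{[k]}$.

**Fact 1.** *For every $\theta\ge0$ we have $\|y\|_{[k]}\le k\theta+\sum_j(|y_j|-\theta)_+$. Equality holds when $\theta$ is the $\lceil k\rceil$-th largest $|y_j|$, after padding $y$ with zeros.*

The inequality follows by summing $c_j|y_j|\le c_j\theta+(|y_j|-\theta)_+$. For equality, put weight one on the $\lfloor k\rfloor$ largest entries and the remaining weight on the next. This also shows that $\|y\|_{[k]}$ is affine in $k$ between consecutive integers.

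**Lemma 1.** *Let $G$ be a symmetric matrix. Let $B$ have nonnegative diagonal and $\|B\|_{\infty,\infty}<1$, and let $m_i$ be the margins of $A=I+B$. Suppose that*
$$|(A-G)_{ij}|\le\alpha m_i\qquad\text{for all }i,j.$$
*For $t\in[0,1]$ put*
$$A_t=I+(1-t)B,\qquad M_t=A_t^{1/2}A^{-1/2},\qquad G_t=M_tGM_t^\top .$$
*Then*
$$\|G_t-(1-t)G-tI\|_{\max}\le t\alpha. \tag{3.1}$$
*In particular $\|A^{-1/2}G(A^{-1/2})^\top-I\|_{\max}\le\alpha$. If $|(G_1-I)_{ij}|=\alpha$, then $|(A-G)_{ij}|=\alpha m_i$.*

The idea is that $G_t$ keeps the rank of $G$ while moving, at each instant, toward the symmetric part of $A_t^{-1}G_t$. Diagonal dominance keeps this moving target close to the identity.

*Proof.* We have $m_i\ge1-\|B\|_{\infty,\infty}>0$. The margins of $A_t$ are
$$m_i(t)=(1-t)m_i+t.$$
All powers of $A$ and $A_t$ are convergent power series in $B$, so they commute, and $\dot M_t=-\frac12BA_t^{-1}M_t$. Since $(1-t)BA_t^{-1}=I-A_t^{-1}$ and $G_t$ is symmetric,
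$$(1-t)\dot G_t=\operatorname{Sym}(A_t^{-1}G_t)-G_t .$$
Put $E_t=A_t-G_t$ and $F_t=A_t^{-1}E_t=I-A_t^{-1}G_t$. Using $(1-t)\dot A_t=I-A_t$, we obtain
$$(1-t)\dot E_t=\operatorname{Sym}F_t-E_t. \tag{3.2}$$
For $t<1$ this integrates to
$$E_t=(1-t)E_0+\int_0^t\frac{1-t}{(1-s)^2}\operatorname{Sym}F_s\,ds, \tag{3.3}$$
where the scalar weight has integral $t$.

Fix $\tau<1$ and let $\Phi=\max_{0\le s\le\tau}\|F_s\|_{\max}$. Suppose the maximum is attained at time $t$ and entry $(i,j)$. Entry $(i,j)$ of the identity $A_tF_t=E_t$ gives the first inequality below, and (3.3) gives the second:
$$\big((1-t)m_i+t\big)\Phi\le|(E_t)_{ij}|\le(1-t)\alpha m_i+t\Phi .$$
Since $(1-t)m_i>0$, we conclude that $\Phi\le\alpha$. Hence $\|F_t\|_{\max}\le\alpha$ for all $t<1$, and (3.3) yields
$$\|E_t-(1-t)E_0\|_{\max}\le t\alpha .$$
Because $A_t=(1-t)A+tI$, this is (3.1). The case $t=1$ follows by continuity.

For the last assertion, suppose that $\sigma(E_1)_{ij}=\alpha$ with $\sigma\in\{-1,1\}$. Define
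$$\Delta_{ij}(t)=\alpha m_i(t)-\sigma(E_t)_{ij},$$
define $\Delta_{ji}$ in the same way, and let $u=\Delta_{ij}+\Delta_{ji}$. Both terms are nonnegative by (3.3). Since $E_1=I-G_1$ is symmetric, $u(1)=0$. By (3.2),
$$(1-t)\dot u=\big(\alpha-\sigma(F_t)_{ij}\big)+\big(\alpha-\sigma(F_t)_{ji}\big)-u .$$
From $A_tF_t=E_t$ and $\|F_t\|_{\max}\le\alpha$ we have
$$\sigma(E_t)_{ij}\ge(A_t)_{ii}\,\sigma(F_t)_{ij}-\alpha\big((A_t)_{ii}-m_i(t)\big).$$
Rearranging, and using $1\le(A_t)_{ii}\le2-t$ and $t(2-t)\le1$, gives
$$\alpha-\sigma(F_t)_{ij}\ge\Delta_{ij}/(A_t)_{ii}\ge t\Delta_{ij}.$$
The same holds with $i$ and $j$ exchanged. Thus $\dot u\ge-u$ on $[0,1)$, so $0=u(1)\ge u(0)/e$. This forces $\Delta_{ij}(0)=0$, as claimed. ∎

We now check that the matrix of Definition 2 satisfies the hypotheses. For later use we allow $\mu_k(D)\le\delta\le1$. Put
$$A=I+B,\qquad b_i=\sum_{j\ne i}|B_{ij}|,\qquad\alpha=\frac{\delta}{k+\delta}\le\frac12 .$$
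Fact 1 gives
$$k\theta_i+b_i\le\delta. \tag{3.4}$$
Since $k\ge1$, it follows that $\|B\|_{\infty,\infty}\le\delta$. The margins of $A$ are $m_i=1+\theta_i-b_i$, and by (3.4),
$$(k+\delta)(\alpha m_i-\theta_i)=\delta-k\theta_i-\delta b_i\ge(1-\delta)b_i\ge0. \tag{3.5}$$
The diagonal entries of $A-G$ are $\theta_i$, and its other entries have absolute value $\min\{|g_{ij}|,\theta_i\}$. Therefore
$$|(A-G)_{ij}|\le\theta_i\le\alpha m_i\qquad\text{for all }i,j. \tag{3.6}$$

*Proof of Theorem 1.* As $\delta<1$, Lemma 1 applies. The Gram matrix of $DM_t^\top$ is $G_t$. By (3.1), its diagonal entries lie in $[1-t\alpha,1+t\alpha]$, and its other entries are at most $(1-t)|g_{ij}|+t\alpha$ in absolute value. So the columns of $DM_t^\top$ can be normalized to form a dictionary $D_t$, with $D_0=D$ and $D_1=D^\flat$. Using $\alpha=(1-\alpha)\delta/k$, we find for every order $s>0$ that
$$\frac{\mu_s(D_t)}s\le\frac{(1-t)\,\dfrac{\mu_s(D)}s+t(1-\alpha)\,\dfrac\delta k}{(1-t)+t(1-\alpha)}. \tag{3.7}$$
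The right side is a weighted average of $\mu_s(D)/s$ and $\delta/k$.

(a) Take $s=t=1$ in (3.7).

(b) We have $D=D^\flat N$ with $N=\operatorname{diag}\big(\sqrt{(G_1)_{ii}}\big)\,(A^{1/2})^\top$. The binomial series gives $\|A^{1/2}\|_{\infty,\infty}\le2-\sqrt{1-\delta}\le2$. Each column of $N$ therefore has $l_1$ norm at most $2\sqrt{1+\alpha}\le\sqrt6$.

(c) The assumption gives $|(G_1)_{ij}|\ge(1-\alpha)\delta/k=\alpha$. By the last assertion of Lemma 1, both inequalities in (3.6) are equalities. Then (3.5) gives $b_i=0$. Hence $|g_{il}|\le\theta_i\le\delta/k$ for all $l\ne i$.

(d) The matrix $B$ depends continuously on $D$, so $(t,D)\mapsto D_t$ is continuous. By (3.7) with $s=k$ and with $s=1$, this homotopy preserves both $\mathcal B_{k,\delta}$ and $\mathcal B_{1,\delta/k}$. It starts at the identity and ends in the smaller set. Thus $D\mapsto D^\flat$ is a homotopy inverse of the inclusion. ∎

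*Proof of Corollary 1.* The first claim follows from $Da=D^\flat Na$ and $\|Na\|_1\le\sqrt6\|a\|_1$.

For the second we use Maurey's sampling argument. Let $a\in H_{k+1}$ be optimal for $x$. Then $Da$ is an orthogonal projection of $x$, so Gershgorin's theorem gives $(1-\delta)\|a\|_2^2\le\|Da\|^2\le1$. Hence $c=Na$ satisfies $\|c\|_1^2\le6(k+1)/(1-\delta)$.

We may assume $c\ne0$. Let $Y$ equal $\|c\|_1\operatorname{sign}(c_j)d_j^\flat$ with probability $|c_j|/\|c\|_1$, so that $\mathbb EY=Da$. The average $\bar Y$ of $K$ independent copies uses at most $K$ atoms, and
$$\mathbb E\|x-\bar Y\|^2\le\|x-Da\|^2+\|c\|_1^2/K .\qquad∎$$

## 4 Optimal dictionaries

*Proof of Theorem 2.* By Theorem 1(a) and $\mu_k\le k\mu_1$, for $\delta<1$ the set $\mathcal B_{k,\delta}$ is nonempty exactly when $\mathcal B_{1,\delta/k}$ is. This proves both identities. If $p\le2n$, taking $p$ atoms from two copies of an orthonormal basis shows that $\mu_k^*\le1$.

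Now let $\delta=k\mu_1^*<1$, so that $\mu_k^*=\delta$. Every Grassmannian dictionary has $\mu_k\le\delta$, and hence minimizes $\mu_k$. Conversely, let $D$ minimize $\mu_k$. Then $D^\flat$ is Grassmannian by Theorem 1(a). By assumption each of its atoms belongs to a pair with correlation $\delta/k$. Theorem 1(c) applies to every $i$, and gives $\mu_1(D)\le\delta/k=\mu_1^*$. ∎

*Proof of Corollary 2.* The first claim is Theorem 2 at order $k-1$. For the second, $(2k-1)\mu_1<1$ implies $\mu_{k-1}+\mu_k<1$. Conversely, the latter condition gives
$$\mu_{k-1/2}\le\tfrac12(\mu_{k-1}+\mu_k)<\tfrac12 ,$$
and Theorem 2 at order $k-\frac12$ yields $(k-\frac12)\mu_1^*<\frac12$. ∎

**Remark 1.** The two classes in Theorem 1(d) can have very different measures. Choose the atoms independently and uniformly from the sphere, and let $k$ be an integer. Given $d_i$, its inner products with the other atoms are independent, each with moment generating function at most $e^{u^2/(2n)}$. A union bound over $i$, over sets of $k$ other atoms and over signs gives
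$$\Pr(\mu_k>\delta)\le p\,(2ep/k)^k\,e^{-n\delta^2/(2k)} .$$
Take $p=2n$ and $k=\lfloor\sqrt n/\log n\rfloor$. With probability tending to one, $\mu_k/k\le(1+o(1))\sqrt{\log n/n}$, and in particular $\mu_k<1$. On the other hand, $\mu_1=(2+o(1))\sqrt{\log n/n}$ in probability (Cai and Jiang, 2012). So the map $D\mapsto D^\flat$ asymptotically at least halves the coherence of a typical dictionary of this size.

## 5 Babel function one and above

At $\delta=1$ some margins may vanish. The proof of Theorem 3 isolates the atoms for which this matters.

*Proof of Theorem 3.* For the lower bound, take $P_1(l,1/k)$ atoms of coherence at most $1/k$ in an $l$ dimensional subspace. Add two copies of an orthonormal basis of its orthogonal complement.

For the upper bound, let $\mu_k(D)\le1$. Use (3.4)–(3.6) with $\delta=1$ and $\alpha=1/(k+1)$. All margins are nonnegative. If $m_i=0$, then $A$ and $G$ have the same $i$-th row, by (3.6).

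Join $i$ and $j$ when $g_{ij}\ne0$. The connected components of this graph span mutually orthogonal subspaces, and both $A$ and $G$ are block diagonal with respect to them. Call a component *tight* if all its margins vanish.

Suppose that $A_Cv=0$, where $A_C$ is the block of a component $C$ and $v\ne0$. At an index $i$ maximizing $|v_i|$,
$$A_{ii}|v_i|\le\sum_{j\ne i}|A_{ij}||v_j|\le b_i|v_i| .$$
Thus $m_i=0$ and equality holds throughout. Since row $i$ of $A$ is then row $i$ of $G$, every neighbor $j$ of $i$ has $|v_j|=|v_i|$. By connectivity, $C$ is tight and $|v|$ is constant on $C$.

On a tight component $A_C=G_C$. Its kernel has dimension at most one, since otherwise some nonzero kernel vector would have a zero coordinate. So a tight component spanning $n_C$ dimensions has at most $n_C+1\le2n_C$ atoms.

Let the remaining components have $p'$ atoms in all and span $l$ dimensions. Then $p\le p'+2(n-l)$, and it suffices to show $p'\le P_1(l,1/k)$. Let $A'$ and $G'$ be the corresponding blocks. We have shown that $A'$ is nonsingular, and its eigenvalues lie in the disc $|z-1|\le1$. For $0<\varepsilon<1$, Lemma 1 applies to
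$$A^\varepsilon=(1-\varepsilon)A'+\varepsilon I,\qquad G^\varepsilon=(1-\varepsilon)G'+\varepsilon I$$
with the same $\alpha$. The principal inverse square root is continuous at $A'$, because $A'$ has no eigenvalue in $(-\infty,0]$. Letting $\varepsilon\to0$ gives
$$\|A'^{-1/2}G'(A'^{-1/2})^\top-I\|_{\max}\le\alpha .$$
The matrix $A'^{-1/2}G'(A'^{-1/2})^\top$ is positive semidefinite of rank $l$. After normalization it is the Gram matrix of $p'$ atoms in $\mathbb R^l$ with coherence at most $\alpha/(1-\alpha)=1/k$. ∎

For larger $\delta$ we split the dictionary into parts to which Theorem 1 applies. The following partition lemma is known (see Alon, 2006). We include its short proof.

**Lemma 2.** *Let $(w_{ij})$ be a nonnegative $p\times p$ matrix with zero diagonal and row sums $b_i$. For every integer $r\ge1$, the indices can be partitioned into at most $r$ classes so that $\sum_{j\in C}w_{ij}\le2b_i/r$ for every class $C$ and every $i\in C$.*

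*Proof.* Assume $p\ge2$. After rescaling the rows and filling the zero rows arbitrarily off the diagonal, we may assume that every $b_i=1$. There are finitely many partitions, so by continuity we may also assume that all entries off the diagonal are positive. The matrix then has a positive stationary distribution $\pi$.

Choose $r$ possibly empty classes minimizing the sum of $\pi_iw_{ij}$ over pairs in the same class. Moving $i$ out of its class $C$ cannot decrease this sum. Therefore
$$\sum_{j\in C}(\pi_iw_{ij}+\pi_jw_{ji})\le\frac1r\sum_j(\pi_iw_{ij}+\pi_jw_{ji})=\frac{2\pi_i}r .$$
Drop the terms $\pi_jw_{ji}$ on the left and divide by $\pi_i$. ∎

*Proof of Theorem 4.* Let $D$ have $p$ atoms and $\mu_k(D)\le\delta$. Put $r=\lfloor2\delta\rfloor+1$ and $s=2k/r$. Inequality (3.4) holds for any $\delta$. Apply Lemma 2 to $w_{ij}=|B_{ij}|$, $j\ne i$. By Fact 1, the atoms of each class $C$ satisfy
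$$\mu_s(D_C)\le\max_{i\in C}\Big(s\theta_i+\frac{2b_i}r\Big)\le\frac{2\delta}r<1 .$$
If $s\ge1$, Theorem 1 gives $|C|$ atoms in $\mathbb R^n$ with coherence at most $2\delta/(rs)=\delta/k$. If $s<1$, then $\mu_s=s\mu_1$, so $D_C$ already has this property. Some class has at least $\lceil p/r\rceil$ elements, so
$$\mu_1^*(n,\lceil p/r\rceil)\le\delta/k. \tag{5.1}$$
This gives $p\le rP_1(n,\delta/k)$. Taking $\delta=\mu_k^*(n,p)$ in (5.1) also gives $U\le r-1+\delta\le3\delta$.

For $\mu_k^*\le U$, fix any $r$. Repeat each atom of a Grassmannian $n\times\lceil p/r\rceil$ dictionary $r$ times, and keep $p$ of the resulting atoms. Each has correlation one with at most $r-1$ copies of itself, and at most $\mu_1^*(n,\lceil p/r\rceil)$ with all other atoms.

Finally, let $k>\delta n$. By Gershgorin's theorem, $n+1$ atoms of coherence below $1/n$ would be linearly independent, so $P_1(n,\delta/k)=n$. On the other hand, $\lfloor\delta\rfloor+1$ copies of an orthonormal basis have $\mu_k\le\delta$. ∎

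*Proof of Proposition 1.* Write $W=W(n,p)$. Theorem 2 and Welch's bound give $\mu_k^*\ge\min\{kW,1\}$. It remains to show that $\delta=\mu_k(D)\ge\min\{kW,p/n-1\}$ for every $D$.

Since $G$ has trace $p$ and rank at most $n$, we have $\sum_{i,j}g_{ij}^2\ge p^2/n$. So some row $i$ satisfies
$$\sum_{j\ne i}g_{ij}^2\ge p/n-1=(p-1)W^2 .$$
Let $\theta=\theta_i\in[0,\delta/k]$. For $0\le g\le1$ we have $g^2\le\theta^2+(1+\theta)(g-\theta)_+$. With (3.4), this gives
$$\sum_{j\ne i}g_{ij}^2\le(p-1)\theta^2+(1+\theta)(\delta-k\theta).$$
If $k>p-1$ then $\theta=0$. Otherwise the right side is convex in $\theta$. In either case it is at most its larger endpoint value, $\max\{\delta,(p-1)\delta^2/k^2\}$. Hence $\delta\ge p/n-1$ or $\delta\ge kW$.

For equality, an equiangular tight frame has $\mu_k\le kW$, and atoms taken from copies of an orthonormal basis give $\mu_k\le\lceil p/n\rceil-1$. ∎

## 6 Conclusions

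The condition $\mu_k\le\delta<1$ admits many more dictionaries than coherence at most $\delta/k$, but admits them at exactly the same sizes. For design, this means that minimizing coherence also minimizes the Babel function at every order for which the usual guarantees can hold. For learning, any advantage of the Babel condition lies in how well the atoms can be fitted to the data. Corollary 1 limits that advantage to a constant factor in the $l_1$ norm of the coefficients.

Two gaps remain above the threshold. For $\delta>1$, the largest possible gain in the number of atoms lies between the factors $\lfloor\delta\rfloor+1$ and $\lfloor2\delta\rfloor+1$, and we have not determined it. We also do not know whether the constant three in Theorem 4 can be replaced by $1+o(1)$ when $\mu_k^*=o(k)$.
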